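\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The Cost of Confidence in Open-Loop Control of Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what it costs to keep a stochastic SIR epidemic out of a set of dangerous states with probability $1-\eps$, when interventions are fixed in advance and the initial state is uncertain. The dangerous states may describe a hospital capacity, a bound on the final size, or both. We assume a closed population without vaccination and a noise strength satisfying $\sigma^2\log(1/\eps)\to0$. The initial density is bounded, bounded below near zero prevalence, and supported on states that maximal control can protect. On long horizons, the least cost is an explicit constant times $\log(1/\eps)$ to leading order. It is attained by a plateau followed by an explicit gradual release, and as a function of cumulative contact, this schedule is the same for all convex control costs. If only contact reduction is available, the schedule is asymptotically optimal on every horizon of order at least $\log(1/\eps)$, and for strongly convex costs all nearly optimal controls converge to it after rescaling. The lower bound covers all measurable controls and rests on a variational principle for epidemic waves.
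\end{abstract}

\maketitle

\section{Introduction}

Interventions against a new disease are often planned before anyone knows how many people are infected. Parkinson and Roy \cite{PR} model this by drawing the initial state of a stochastic susceptible-infected-recovered (SIR) model from a density and applying open-loop controls to the associated Fokker-Planck equation. One of their motivations is that a policy-maker wants to know the probability that a plan succeeds. They also notice a small mass which lingers at high susceptibility in their simulations, and suggest that it comes from arbitrarily small initial infections, which postpone an outbreak without shrinking it \cite{Ber}. Together, these remarks raise a question. \emph{What does it cost to make a plan succeed with probability $1-\eps$, and which plan is cheapest?} We answer it to leading order as $\eps\to0$, for a closed population without vaccination and with small noise. The lingering mass turns out to determine the answer.

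For a known initial state, several such problems have explicit solutions. Under a hospital capacity and a linear cost, one waits and then holds prevalence at capacity \cite{MSW,AFG}. To minimize the final size under a deadline or a linear budget, one waits and then imposes a single maximal lockdown \cite{BDPV,Ket,BL}. Optimized interventions of this kind are sensitive to timing \cite{DKM,MRPL,BL}. The closest study to ours is that of Morris et al.\ \cite{MRPL}, who conclude from mistimed simulations that robust interventions should be strong, early and sustained, and who leave control under uncertainty for future work. For random initial states, \cite{PR} and its feedback sequel \cite{PR2} treat existence of optimal controls, necessary conditions and numerical approximation. To our knowledge, neither the sharp cost nor the optimal control has been identified in that setting, even asymptotically.

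Our results hold under assumptions (A1)--(A4) below. The main ones are that arbitrarily small infections have positive density, and that every possible initial state can be protected by maximal control. First, we find an explicit schedule whose cumulative effort every successful control must match, at all times, up to $o(\log(1/\eps))$. Second, a slight strengthening of this schedule succeeds. Third, because the schedule is monotone, it is asymptotically optimal for all convex costs at once. It follows a simple rule: at each moment, find the most susceptible population in which an infection of initial size $\eps$ could still be hidden, and apply the weakest constant restriction that would contain an outbreak in that population.

The main difficulty is the lower bound. Strengthening an intervention can worsen the outcome \cite{BL}, and an oscillating contact rate can change the final size substantially \cite{BG}, so controls cannot be compared trajectory by trajectory. Instead, given a control which falls behind the schedule, we construct an outbreak that defeats it by minimizing an entropy functional. The Hamiltonian structure of the SIR model behind this functional is known \cite{Nut}, as is the use of action minimization to find connecting orbits \cite{Rab}. Our accounting for hidden infections is related to the entry-exit analysis of \cite{JKPS}, and the step from cumulative effort to convex costs is the classical majorization argument \cite{HLP}.

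Section~\ref{sec:model} sets up the problem and defines the schedule. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} constructs successful controls, computes the optimal cost, and shows that some smallness of the noise is necessary. Section~\ref{sec:results} works out two policy scenarios, and section~\ref{sec:conc} discusses what remains open.

\section{A controlled stochastic SIR model and a chance constraint}\label{sec:model}

We use the model and noise simulated in \cite{PR}, without births, deaths or vaccination, on the whole quadrant $(0,\infty)^2$. The state $X=(S,I)$ satisfies
\begin{equation}\label{eq:sir}
\begin{split}
dS&=-(1-\alpha)\beta SI\,dt+\sigma(1-\alpha)SI\,dW_1,\\
dI&=\big((1-\alpha)\beta S-\gamma-\eta\big)I\,dt-\sigma(1-\alpha)SI\,dW_2 .
\end{split}
\end{equation}
Here $\beta,\gamma>0$ and $\sigma\ge0$. The Wiener processes $W_1,W_2$ and the initial state are independent, and $X(0)$ has density $f_0$. A control is a deterministic measurable map $u=(\alpha,\eta)$ into $R_U=[0,\alpha_{\max}]\times[0,\eta_{\max}]$, where $\alpha_{\max}<1$. The component $\alpha$ represents non-pharmaceutical interventions (NPIs), and $\eta$ represents treatment. Both $S$ and $I$ are stochastic exponentials, and $S+I$ is a nonnegative local supermartingale, so the solution is positive and global.

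Given a set $D$ of dangerous states and a horizon $T\in(0,\infty]$, let $p_T(u)$ be the probability that $X$ enters $D$ by time $T$. Our problem is
\begin{equation}\label{eq:problem}
V_\eps=\inf\Big\{\int_0^T\ell(u(t))\,dt\ :\ p_T(u)\le\eps\Big\}.
\end{equation}
Both $T$ and $\sigma$ may depend on $\eps$. All asymptotic statements refer to the regime
\begin{equation}\label{eq:regime}
\Lambda:=\log(1/\eps)\to\infty,\qquad \sigma^2\Lambda\to0,
\end{equation}
which includes $\sigma=0$.

It is convenient to measure time by cumulative contact, and to describe a control by the herd immunity threshold that it creates. We put
\[
\xi(t)=\beta\int_0^t(1-\alpha),\qquad r=\frac{\gamma+\eta}{\beta(1-\alpha)}\in[\rho,\bar r],\qquad
\rho=\frac\gamma\beta,\qquad \bar r=\frac{\gamma+\eta_{\max}}{\beta(1-\alpha_{\max})}.
\]
We regard the \emph{threshold} $r$ as a function of $\xi$ and write $R(\xi)=\int_0^\xi r$. In this clock,
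\begin{equation}\label{eq:clock}
dS=-SI\,d\xi+\nu SI\,dB_1,\qquad dI=(S-r)I\,d\xi+\nu SI\,dB_2,
\end{equation}
where $B_1,B_2$ are Wiener processes and $\nu^2=\sigma^2(1-\alpha)/\beta$.

If $\sigma=0$ and $r\equiv k$, then $E_k(S,I)=S+I-k\log S$ is conserved. For $x=(S',I')$, the set
\[
\K(x,k)=\{(S,I):\ 0<S\le S',\ I\ge0,\ E_k(S,I)\le E_k(x)\}
\]
is the region under the forward orbit of $x$. If $I'=0$, this means the orbit of a vanishingly small infection. The weakest constant threshold which keeps such an outbreak out of $D$, when it starts at susceptibility $s$, is
\begin{equation}\label{eq:h}
h(s)=\sup\Big\{\frac{s-S-I}{\log(s/S)}\ :\ (S,I)\in D,\ S+I<s\Big\},\qquad \sup\emptyset:=0 .
\end{equation}
We assume the following throughout, for some $s_0>\rho$ and $i_0>0$.
\begin{itemize}
\item[(A1)] $D\subset(0,\infty)^2$ is open, and $(S,I)\in D$ implies $(S,I')\in D$ for all $I'>I$.
\item[(A2)] $f_0$ is bounded and vanishes outside a compact set $\Sigma\subset(0,s_0]\times[0,\infty)$. It is bounded below by a positive constant on $[\rho,s_0]\times(0,i_0]$.
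\item[(A3)] $\K(x,\bar r)\cap\overline D=\emptyset$ for all $x\in\Sigma$, and $\rho<h(s_0)<\bar r$. The closure is taken in $\mathbb R^2$.
\item[(A4)] $\ell:R_U\to[0,\infty)$ is continuous and convex, and $\ell(0)=0$.
\end{itemize}
Assumption (A3) says that some control is needed, and that maximal control suffices with room to spare. The three lemmas of this section are elementary and are proved in the appendix.

\begin{lemma}\label{lem:h}
On $[\rho,s_0]$ the function $h$ is Lipschitz, nondecreasing, and strictly increasing where it is positive. There is $d_0>0$ such that $h(s)\le s-d_0$ on this interval. Moreover, $\K((s,0),k)\cap\overline D=\emptyset$ whenever $s\in[\rho,s_0]$ and $k>h(s)$.
\end{lemma}

In particular, there is a unique $s_1\in(\rho,s_0)$ with $h(s_1)=\rho$. We now define the schedule, allowing a safety margin $0\le\kappa\le\kappa_0:=\frac12\min\{d_0,\bar r-h(s_0)\}$. The variable $\tau$ stands for $\xi/\Lambda$. Let $\phi^\kappa(\tau)=s_0$ for $\tau\le1/(s_0-h(s_0)-\kappa)$, and afterwards let
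\begin{equation}\label{eq:front}
\tau\,\frac{d\phi^\kappa}{d\tau}=\max\{\rho,h(\phi^\kappa)+\kappa\}-\phi^\kappa .
\end{equation}
For all $\tau\ge0$, put $r^\kappa=\max\{\rho,h(\phi^\kappa)+\kappa\}$ and $R^\kappa(\tau)=\int_0^\tau r^\kappa$. When $\kappa=0$ we write $\phi^*,r^*,R^*$.

\begin{lemma}\label{lem:schedule}
The functions $\phi^\kappa$ and $r^\kappa$ are Lipschitz and nonincreasing, $\rho<\phi^\kappa\le s_0$, and
\begin{equation}\label{eq:hidden}
\phi^\kappa(\tau)=\min\Big\{s_0,\frac{1+R^\kappa(\tau)}{\tau}\Big\}.
\end{equation}
There is $\bar\tau$, independent of $\kappa$, such that $r^\kappa=\rho$ on $[\bar\tau,\infty)$. Finally, $r^\kappa\to r^*$ uniformly as $\kappa\to0$.
\end{lemma}

Identity \eqref{eq:hidden} explains the construction. While it is small, an infection of initial size $\eps$ at susceptibility $s$ has $\log I\approx-\Lambda+s\xi-R(\xi)$. Thus $\phi^\kappa$ is the largest $s$ at which it can still be hidden. For $\kappa=0$, separation of variables shows that $\phi^*$ passes the level $s\in[s_1,s_0]$ at time
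\begin{equation}\label{eq:tau}
\tau(s)=\frac1{s_0-h(s_0)}\exp\int_s^{s_0}\frac{dw}{w-h(w)} .
\end{equation}
So $r^*$ equals $h(s_0)$ until $\tau_0:=\tau(s_0)$, decreases to $\rho$ at $\tau_1:=\tau(s_1)$, and stays there.

The least cost per unit of contact of producing a threshold $k\in[\rho,\bar r]$ is
\[
\psi(k)=\min\Big\{\frac{\ell(\alpha,\eta)}{\beta(1-\alpha)}\ :\ (\alpha,\eta)\in R_U,\ \gamma+\eta=k\beta(1-\alpha)\Big\}.
\]

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex and nondecreasing, is continuous on $[\rho,\bar r)$, and vanishes at $\rho$. Every control satisfies $\int_0^T\ell(u)\,dt\ge\int_0^{\xi(T)}\psi(r)\,d\xi$. Every measurable threshold with values in $[\rho,\bar r]$ is produced by a control for which equality holds.
\end{lemma}

\section{Analysis of the chance constraint}\label{sec:lower}

In this section we show that a successful control cannot fall behind $r^*$. The first lemma is deterministic. It assumes only a bound on the averages of the threshold over intervals ending at one given time.

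\begin{lemma}\label{lem:wave}
Let $0<S_c<s$ and $I_c,q\ge0$. Put $Z=\log(s/S_c)$, and suppose that
\[
\Delta:=s-S_c-I_c-qZ>0 .
\]
There is $C\ge1$, depending only on these numbers, with the following property. Let $L\ge C$, let $r\ge0$ be bounded and measurable on $[-L,0]$, and suppose that $R(\xi):=-\int_\xi^0r$ satisfies $R(\xi)\ge q\xi$ there. Then for some $a\in(-L,0]$, the system $S'=-SI$, $I'=(S-r)I$ has a positive solution on $[-L,a]$ with
\[
S(-L)=s,\qquad S(a)=S_c,\qquad I(a)\ge I_c,\qquad |a|\le C,\qquad |\log I(\xi)-s\xi+R(\xi)|\le C .
\]
\end{lemma}

\begin{proof}
Call $(a,I)$ admissible if $a\in[-L,0]$ and $I\in L^1(-L,0)$ is nonnegative, vanishes on $(a,0)$, and has integral $Z$. Put $z(\xi)=\int_{-L}^\xi I$ and $S=se^{-z}$, so that $S'=-SI$, $S(-L)=s$ and $S(a)=S_c$. We minimize
\[
\F(a,I)=\int_{-L}^0\big[I\log I+(R-\xi S)I\big]\,d\xi+I_c\,a .
\]

\emph{Existence.} All terms other than the entropy are bounded on the admissible set. A minimizing sequence therefore has bounded entropy and is uniformly integrable. Along a subsequence, $a_n\to a$ and $I_n\rightharpoonup I$ in $L^1$, and the limit is admissible. The monotone functions $z_n$ converge pointwise to the continuous function $z$, hence uniformly. Since the entropy is weakly lower semicontinuous, $(a,I)$ is a minimizer. We have $a>-L$ because $Z>0$.

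\emph{The minimizer is an epidemic.} Keep $a$ fixed. For any admissible $(a,\tilde I)$, integration by parts gives
\[
-\int_{-L}^a\xi\tilde S\tilde I\,d\xi=aS_c+Ls-\int_{-L}^a\tilde S\,d\xi .
\]
Convexity of the exponential gives $\tilde S\ge S-S(\tilde z-z)$. With $P(\xi)=\int_\xi^aS$, Fubini's theorem then yields
\[
0\le\F(a,\tilde I)-\F(a,I)\le\mathcal G(\tilde I)-\mathcal G(I),\qquad
\mathcal G(\tilde I):=\int_{-L}^a\big[\tilde I\log\tilde I+(R+P)\tilde I\big]\,d\xi .
\]
By Jensen's inequality, the unique minimizer of $\mathcal G$ with mass $Z$ is a constant multiple of $e^{-R-P}$. Hence $I$ is positive and Lipschitz on $[-L,a]$, and $(\log I)'=S-r$.

\emph{The endpoint.} Now $z:[-L,a]\to[0,Z]$ is a $C^1$ diffeomorphism. In terms of its inverse $\xi(z)$,
\[
\F=\int_0^Z\big[-\log\xi'(z)+R(\xi(z))-se^{-z}\xi(z)\big]\,dz+I_c\,\xi(Z).
\]
For small $\delta>0$, the function $\xi(z)-\delta z$ also comes from an admissible pair. Since $R$ is Lipschitz, we may differentiate at $\delta=0^+$ by dominated convergence. Using $dI/dz=S-r$, we get
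\[
0\le\int_0^Z\big[I+z(S-r)\big]\,dz-I_cZ=Z\,\big(I(a)-I_c\big).
\]

\emph{Localization.} Let $m=Z^{-1}\int_0^Z|\xi(z)|\,dz$, and note that $|a|\le m$. The hypothesis gives $R-\xi S\ge(S-q)|\xi|$. Both $S-q$ and $|\xi|$ decrease in $z$, so Chebyshev's integral inequality gives
\[
\int_0^Z(R-\xi S)\,dz+I_ca\ \ge\ m\int_0^Z(S-q)\,dz-I_cm=\Delta m .
\]
The inequality $I\log I\ge-kI-e^{-k}$, with $k=\Delta|\xi|/(2Z)$, shows that the entropy is at least $-\Delta m/2-2Z/\Delta$. Comparing with the pair $(0,Z1_{[-1,0]})$, we obtain
\[
\frac{\Delta m}2-\frac{2Z}\Delta\le\F(a,I)\le Z\log Z+sZ .
\]
Thus $m\le m_0$, where $m_0$ does not depend on $L$ or $r$.

The function $\log I-s\xi+R$ has derivative $S-s$, and
\[
\int_{-L}^a(s-S)\,d\xi\le s\int_{-L}^az\,d\xi=s\int_{-L}^a(a-\xi)I\,d\xi\le sZm_0 .
\]
It remains to bound this function at one point. Suppose $L\ge2m_0+1$. The interval $[-2m_0-1,a]$ has length between $1$ and $2m_0+1$, and by Markov's inequality the integral of $I$ over it lies between $Z/2$ and $Z$. So $|\log I|\le C$ at one of its points. At that point we also have $|s\xi-R|\le(s+q)|\xi|\le C$.
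\end{proof}

\begin{remark}
Suppose $r$ is periodic with mean $q$, and place the origin at a minimum of $R-q\xi$. The lemma then applies for every large $L$. Hence, in the worst case over small initial infections, no periodic control achieves a lower peak or a smaller final size than the constant threshold $q$.
\end{remark}

Next we estimate the probability that the stochastic epidemic follows this wave.

\begin{lemma}\label{lem:shadow}
Fix $s\in(\rho,s_0)$, $0\le q<h(s)$ and $\mu>0$. There is $c>0$ with the following property. Suppose that $\hat\xi\ge1/c$, that $\sigma^2\hat\xi\le c$, and that a control satisfies
\begin{align}
R(\hat\xi)-R(\xi)&\le q\,(\hat\xi-\xi)&&\text{for }\hat\xi-\hat\xi^{1/2}\le\xi\le\hat\xi,\label{eq:local}\\
R(\hat\xi)-R(\xi)&\le(s-\mu)(\hat\xi-\xi)&&\text{for }0\le\xi\le\hat\xi .\label{eq:global}
\end{align}
Then, with probability at least $c\,\hat\xi^{-4}\exp\big(R(\hat\xi)-s\hat\xi\big)$, the solution of \eqref{eq:clock} lies in $D$ throughout a subinterval of $[0,\hat\xi]$ of length $c$.
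\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\hat\xi$, $\sigma$ or the control. Since $q<h(s)$, some $(S_c,I_c)\in D$ satisfies the hypothesis of lemma~\ref{lem:wave}. By \eqref{eq:local}, we can apply that lemma with $L=\hat\xi^{1/2}$ and the origin moved to $\hat\xi$. This gives a wave $(\bar S,\bar I)$ on $[\hat\xi-L,\xi_+]$, where $\xi_+=\hat\xi+a$. Extend it continuously to $[0,\hat\xi-L]$ by $\bar S=s$ and $(\log\bar I)'=s-r$. On $[0,\xi_+]$ we then have
\begin{equation}\label{eq:ref}
\big|\log\bar I(\xi)-R(\hat\xi)+R(\xi)+s(\hat\xi-\xi)\big|\le C,\qquad \bar I(\xi)\le Ce^{-\mu(\hat\xi-\xi)},
\end{equation}
where the second bound uses \eqref{eq:global}.

By (A1), the wave ends in the compact subset $\{S_c\}\times[I_c,C]$ of $D$. Also, $\log\bar S$ and $\log\bar I$ are uniformly Lipschitz. Put $w_1=\log(S/\bar S)$ and $w_2=\log(I/\bar I)$. There is then a fixed $\delta\in(0,1)$ such that the required event occurs whenever $|w_1|,|w_2|\le\delta$ on $[0,\xi_+]$.

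For large $\hat\xi$, the initial states with $|w_1(0)|,|w_2(0)|\le\hat\xi^{-2}$ lie in $[\rho,s_0]\times(0,i_0]$. By (A2) and \eqref{eq:ref}, they have probability at least $C^{-1}\hat\xi^{-4}\exp(R(\hat\xi)-s\hat\xi)$. Condition on any such state, and stop the process at $\xi_+$ or when $|w_1|$ or $|w_2|$ reaches $1$. Until then, It\^o's formula gives
\[
w_1(\xi)=F_1(\xi)-\int_0^\xi\bar I\,(e^{w_2}-1),\qquad w_2(\xi)=F_2(\xi)+\int_0^\xi\bar S\,(e^{w_1}-1),
\]
where, with all integrals stopped,
\begin{align*}
F_1(\xi)&=w_1(0)+\int_0^{\min\{\xi,\hat\xi-L\}}\bar I+\int_0^\xi\nu I\,dB_1-\frac12\int_0^\xi\nu^2I^2,\\
F_2(\xi)&=w_2(0)+\int_0^\xi\nu S\,dB_2-\frac12\int_0^\xi\nu^2S^2 .
\end{align*}
Doob's inequality and \eqref{eq:ref} give
\[
\E\sup_{[0,\xi]}|F_1|\le\hat\xi^{-2}+Ce^{-\mu L}+C\sigma e^{-\mu(\hat\xi-\xi)},\qquad
\E\sup_{[0,\xi_+]}|F_2|\le\hat\xi^{-2}+C\sigma\hat\xi^{1/2}.
\]
Hence $N:=\sup|F_1|+\sup|F_2|+\int_0^{\xi_+}|F_1|$ has arbitrarily small expectation if $c$ is small. Substituting the equation for $w_1$ into the one for $w_2$, we find that up to the stopping time
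\[
|w_2(\xi)|\le CN+C\int_0^\xi(\hat\xi-\xi')\,\bar I(\xi')\,|w_2(\xi')|\,d\xi' .
\]
By \eqref{eq:ref}, the kernel has bounded integral. Gr\"onwall's inequality gives $|w_2|\le CN$, and then $|w_1|\le CN$. For small $c$ we have $CN\le\delta$ with probability at least $1/2$. On that event the process is not stopped before $\xi_+$, and the lemma follows.
\end{proof}

We apply this at the first time a control falls behind the schedule.

\begin{theorem}\label{thm:lower}
Assume \emph{(A1)--(A3)} and \eqref{eq:regime}. If the controls $u=u_\eps$ satisfy $p_T(u)\le\eps$, then
\begin{equation}\label{eq:dominate}
R(\xi)\ge\Lambda R^*(\xi/\Lambda)-o(\Lambda)\qquad\text{uniformly for finite }\xi\in[0,\xi(T)].
\end{equation}
\end{theorem}

\begin{proof}
Fix $\theta\in(0,\rho)$ and put $\lambda=\Lambda/(1+\theta(2+\tau_1))$. We claim that for small $\eps$,
\begin{equation}\label{eq:barrier}
R(\xi)>\lambda R^*(\xi/\lambda)-\theta(\lambda+\xi)\qquad\text{for }0\le\xi\le\min\{\xi(T),\lambda\tau_1\}.
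\end{equation}
If not, then along a sequence $\eps\to0$ there is a first time $\hat\xi=\lambda\hat\tau$ at which equality holds. Since $R\ge0$, we have $\hat\tau\ge\theta/\bar r$, and we may assume that $\hat\tau\to\tau\in(0,\tau_1]$. For $0\le\xi\le\hat\xi$,
\begin{equation}\label{eq:touch}
R(\hat\xi)-R(\xi)\le\lambda\big[R^*(\hat\tau)-R^*(\xi/\lambda)\big]-\theta(\hat\xi-\xi).
\end{equation}
Put $q=r^*(\tau)-\theta/2$. Because $r^*(\tau)=h(\phi^*(\tau))$, we can fix $s\in(\rho,\phi^*(\tau))$ with $h(s)>q$ and $s>\phi^*(\tau)-\theta$.

Continuity of $r^*$ and \eqref{eq:touch} give \eqref{eq:local} for small $\eps$. To check \eqref{eq:global}, note that
\[
\frac{R^*(\hat\tau)}{\hat\tau}=\phi^*(\hat\tau)-\frac1{\max\{\hat\tau,\tau_0\}}\le\phi^*(\hat\tau)-\frac1{\tau_1}.
\]
Since $R^*$ is concave, the right side of \eqref{eq:touch} is at most $(\phi^*(\hat\tau)-1/\tau_1-\theta)(\hat\xi-\xi)$. So \eqref{eq:global} holds with $\mu=1/\tau_1$ for small $\eps$. Finally, for small $\eps$ we have $s\hat\tau\le\phi^*(\hat\tau)\hat\tau\le1+R^*(\hat\tau)$, and hence
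\[
R(\hat\xi)-s\hat\xi\ge-\lambda-\theta\lambda(1+\tau_1)=-\Lambda+\theta\lambda .
\]
Lemma~\ref{lem:shadow} now gives $p_T(u)\ge c\,\hat\xi^{-4}e^{\theta\lambda}\eps>\eps$ for small $\eps$. This contradiction proves \eqref{eq:barrier}.

For $\xi\ge\lambda\tau_1$, the difference $R(\xi)-\lambda R^*(\xi/\lambda)$ is nondecreasing, because $r\ge\rho$. It is therefore at least $-\theta(1+\tau_1)\lambda$ on the whole horizon. Also, the derivative of $\lambda R^*(\xi/\lambda)$ with respect to $\lambda$ lies in $[0,R^*(\tau_1)]$. Thus $R(\xi)\ge\Lambda R^*(\xi/\Lambda)-C\theta\Lambda$ for small $\eps$, with $C$ independent of $\theta$. Since $\theta$ is arbitrary, this proves \eqref{eq:dominate}.
\end{proof}

\section{Construction of asymptotically optimal controls}\label{sec:upper}

We now show that the bound \eqref{eq:dominate} is attained. A short initial period of maximal control deals with outbreaks that are already under way. After that we follow the schedule with a margin. A single trajectory may have several waves during the release, and the proof allows for this.

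\begin{theorem}\label{thm:upper}
Assume \emph{(A1)--(A3)} and \eqref{eq:regime}, and fix $\kappa\in(0,\kappa_0]$. For all small $\eps$, every control with threshold
\begin{equation}\label{eq:policy}
r(\xi)=\begin{cases}\bar r,&\xi\le\sqrt\Lambda,\\ r^\kappa(\xi/\Lambda),&\xi>\sqrt\Lambda,\end{cases}
\end{equation}
satisfies $p_\infty(u)\le\eps$.
\end{theorem}

\begin{proof}
Let $\delta\in(0,1)$, to be fixed at the end, and take $\eps$ small depending on $\delta$. Constants depend on neither $\delta$ nor $\eps$. Define
\[
M_1=\int\nu SI\,dB_1,\qquad M_2=\int\nu SI\,dB_2,\qquad M_3=\int\nu I\,dB_1,\qquad M_4=\int\nu S\,dB_2 .
\]
We have $S+I+\int_0^\xi rI=S(0)+I(0)+M_1+M_2$. So until $|M_1|$ or $|M_2|$ reaches $\delta$,
\begin{equation}\label{eq:mass}
S+I+\int_0^\xi I\le C .
\end{equation}
Up to that time, $\langle M_j\rangle\le C\sigma^2$ for $j\le3$, and $\langle M_4\rangle_\xi\le C\sigma^2\xi$. Recall that a continuous local martingale with $M(0)=0$ and $\langle M\rangle\le v$ satisfies $\Prob(\sup|M|\ge y)\le2e^{-y^2/(2v)}$ \cite[Ch.~IV]{RY}. Apply this to the stopped martingales, and use that $f_0$ is bounded. The event
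\[
\mathcal A=\Big\{\max_{j\le3}\sup_{\xi\ge0}|M_j|<\delta,\quad \sup_{\xi\le\bar\tau\Lambda}|M_4|\le\delta\Lambda,\quad X(0)\in\Sigma,\quad I(0)\ge\eps^{1+\delta}\Big\}
\]
then fails with probability at most $8e^{-\delta^2/(C\sigma^2)}+C\eps^{1+\delta}$. By \eqref{eq:regime}, this is less than $\eps$. We show that every path in $\mathcal A$ avoids $D$.

For constant $k$, It\^o's formula gives
\[
dE_k(X)=(k-r)I\,d\xi+dM_1+dM_2-k\,dM_3+\tfrac k2\nu^2I^2\,d\xi .
\]
Since $r$ is nonincreasing, paths in $\mathcal A$ satisfy
\begin{equation}\label{eq:monotone}
S(\xi)\le S(\xi')+2\delta,\qquad E_k(X(\xi))\le E_k(X(\xi'))+C\delta
\end{equation}
whenever $\xi'\le\xi$ and $\rho\le k\le r(\xi)$. For $\xi\le\bar\tau\Lambda$, the first inequality and the equation for $\log I$ give
\[
C\ge\log I(\xi)\ge-\Lambda+\xi S(\xi)-\Lambda R^\kappa(\xi/\Lambda)-C\delta\Lambda .
\]
We divide by $\xi$ when $\Lambda/s_0\le\xi\le\bar\tau\Lambda$, and combine the result with $S\le s_0+2\delta$ and \eqref{eq:hidden}. For later times we use \eqref{eq:monotone}. This gives, for all $\xi\ge0$,
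\begin{equation}\label{eq:frontbound}
S(\xi)\le\hat s(\xi)+C\delta,\qquad\text{where }\hat s(\xi):=\phi^\kappa(\min\{\xi/\Lambda,\bar\tau\}).
\end{equation}
The function $\hat s$ has Lipschitz constant $C/\Lambda$, and $r\ge h(\hat s)+\kappa$ everywhere.

Let $\mathcal C$ be the union of the sets $\K(x,\bar r)$ with $x\in\Sigma$, and of the sets $\K((s,0),k)$ with $s\in[\rho,s_0]$, $k\in[\rho,\bar r]$ and $k\ge h(s)+\kappa$. These parameter sets are compact, and the sublevel sets of $E_k$ are compact in $(0,\infty)\times[0,\infty)$, uniformly in $k$. Hence $\mathcal C$ is compact. For the same reason, a state which satisfies the inequalities for $S$ and $E_k$ defining one of these sets, up to errors $C\delta$, is within $o_\delta(1)$ of $\mathcal C$. Here $o_\delta(1)$ tends to zero with $\delta$, uniformly in everything else. By (A3) and lemma~\ref{lem:h}, $\mathcal C$ is disjoint from $\overline D$.

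Let $\xi_1\le\infty$ be the first time at which both $S\le\rho$ and $I\le\delta$. We distinguish three cases.

(a) If $\xi\le\sqrt\Lambda$, then \eqref{eq:monotone} with $\xi'=0$ and $k=\bar r$ puts $X(\xi)$ within $o_\delta(1)$ of $\mathcal C$.

(b) Suppose $\sqrt\Lambda<\xi\le\xi_1$. By \eqref{eq:mass}, there is $\xi'\in[\xi-\sqrt\Lambda,\xi)$ with $I(\xi')\le\delta$. Then $S(\xi')>\rho$, and \eqref{eq:frontbound} gives $S(\xi')\le\hat s(\xi)+C\delta$. So $X(\xi')$ is within $C\delta$ of a point $(s,0)$ with $\rho\le s\le\hat s(\xi)$, and $r(\xi)\ge h(s)+\kappa$. Now \eqref{eq:monotone} with $k=r(\xi)$ puts $X(\xi)$ within $o_\delta(1)$ of $\mathcal C$.

(c) Suppose $\xi>\xi_1$. For $s\le\rho$, the set $\K((s,0),\rho)$ is the single point $(s,0)$. Use \eqref{eq:monotone} with $\xi'=\xi_1$ and $k=\rho$. By compactness again, $X(\xi)$ is within $o_\delta(1)$ of $X(\xi_1)$, which is covered by (a) or (b).

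Thus the whole path stays within $o_\delta(1)$ of $\mathcal C$. It avoids $D$ once $\delta$ is small enough.
\end{proof}

Combining the two theorems gives the cost of confidence.

\begin{theorem}\label{thm:cost}
Assume \emph{(A1)--(A4)} and \eqref{eq:regime}, and let $\tau_1\Lambda/(\beta(1-\alpha_{\max}))\le T\le\infty$. Then
\[
\lim_{\eps\to0}\frac{V_\eps}{\log(1/\eps)}=\int_0^{\tau_1}\psi(r^*)\,d\tau
=\tau_0\,\psi(h(s_0))+\int_{s_1}^{s_0}\frac{\psi(h(s))\,\tau(s)}{s-h(s)}\,ds,
\]
with $h$ and $\tau(s)$ given by \eqref{eq:h} and \eqref{eq:tau}. This value is approached, as $\eps\to0$ and then $\kappa\to0$, by the thresholds \eqref{eq:policy}, which do not depend on $\ell$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} and lemma~\ref{lem:psi} give $V_\eps\le\psi(\bar r)\sqrt\Lambda+\Lambda\int_0^{\bar\tau}\psi(r^\kappa)$ for small $\eps$. Letting $\eps\to0$ and then $\kappa\to0$ proves the upper bound.

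For the lower bound, recall from the second mean value theorem that if $g\ge0$ is bounded and nonincreasing and $w$ is integrable, then
\begin{equation}\label{eq:bonnet}
\int_0^b gw\ \ge\ g(0)\min_{0\le b'\le b}\int_0^{b'}w .
\end{equation}
Take any feasible controls and put $\tilde r(\tau)=r(\Lambda\tau)$. The horizon ensures that $\xi(T)\ge\tau_1\Lambda$. The function $g=\psi'_+(r^*)$ is nonnegative and nonincreasing, and it is bounded because $r^*\le h(s_0)<\bar r$. By convexity, \eqref{eq:bonnet} and theorem~\ref{thm:lower},
\[
\frac1\Lambda\int_0^T\ell(u)\,dt\ge\int_0^{\tau_1}\psi(\tilde r)\ge\int_0^{\tau_1}\psi(r^*)+\int_0^{\tau_1}g\,(\tilde r-r^*)\ge\int_0^{\tau_1}\psi(r^*)-o(1).
\]
The second formula for the limit follows by substituting $\tau=\tau(s)$.
\end{proof}

With NPIs alone we have $R(\xi(t))=\gamma t$, and we can say more. Define the nonincreasing function $\alpha^*$ on $[0,\infty)$ by
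\[
\alpha^*\big(R^*(\tau)/\gamma\big)=1-\rho/r^*(\tau).
\]

\begin{theorem}\label{thm:npi}
Assume \emph{(A1)--(A4)} and \eqref{eq:regime}. Let $\eta_{\max}=0$ and $T/\Lambda\to T^*\in(0,\infty]$.
\begin{itemize}
\item[(a)] Feasible controls satisfy $\int_0^t\alpha\ge\Lambda\int_0^{t/\Lambda}\alpha^*-o(\Lambda)$, uniformly for finite $t\le T$.
\item[(b)] $V_\eps/\Lambda\to\int_0^{T^*}\ell(\alpha^*)$, and this value is approached by nonincreasing controls.
\item[(c)] If $\ell(\alpha)-\frac{\beta_2}2\alpha^2$ is convex for some $\beta_2>0$, then any feasible controls of cost $V_\eps+o(\Lambda)$ satisfy
\[
\int_0^{T/\Lambda}|\alpha(\Lambda t)-\alpha^*(t)|^2\,dt\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The inverse of $R^*$ is increasing and Lipschitz, and $(R^*)^{-1}(\gamma t)=\beta\int_0^t(1-\alpha^*)$. So \eqref{eq:dominate} gives $\xi(t)\le\Lambda\beta\int_0^{t/\Lambda}(1-\alpha^*)+o(\Lambda)$, which is (a).

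Define $\alpha^\kappa$ from $r^\kappa$ as $\alpha^*$ was defined from $r^*$. The control \eqref{eq:policy} is nonincreasing. After an initial period of length $O(\sqrt\Lambda)$, it equals $\alpha^\kappa(t/\Lambda+O(\Lambda^{-1/2}))$. The functions $\alpha^\kappa$ vanish outside a fixed interval and converge uniformly to $\alpha^*$. This gives the upper bound in (b).

For feasible controls, put $\tilde\alpha(t)=\alpha(\Lambda t)$. Taking $\beta_2=0$ for part (b), we have
\[
\ell(\tilde\alpha)\ge\ell(\alpha^*)+\ell'_+(\alpha^*)(\tilde\alpha-\alpha^*)+\tfrac{\beta_2}2|\tilde\alpha-\alpha^*|^2 .
\]
The weight $\ell'_+(\alpha^*)$ is nonnegative and nonincreasing, and it is bounded because $\alpha^*(0)<\alpha_{\max}$. Integrate over $[0,b]$ for finite $b\le T/\Lambda$. By (a) and \eqref{eq:bonnet}, the middle term contributes at least $-o(1)$, uniformly in $b$. Letting $b\uparrow T/\Lambda$ proves the lower bound in (b), and then (c).
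\end{proof}

Part (c) covers the mixed $L^1/L^2$ cost of \cite{PR}. The controls in (b) have total variation less than $1$, so imposing a total variation bound of at least $1$ does not change the limit. The same limits also describe the Fokker-Planck cost functional of \cite{PR} with the large running cost $G=\eps^{-1}1_D$.

\begin{corollary}
If in addition $T=O(\Lambda)$, the limits in theorems~\ref{thm:cost} and~\ref{thm:npi}(b) remain true when $V_\eps$ is replaced by the unconstrained infimum of
\[
J(u)=\int_0^T\ell(u)\,dt+\frac1\eps\int_0^T\Prob(X(t)\in D)\,dt .
\]
\end{corollary}

\begin{proof}
For the upper bound, use \eqref{eq:policy} with $\eps/T$ in place of $\eps$. The second term of $J$ is then at most $1$, and $\log(T/\eps)\sim\Lambda$. Conversely, if $J(u)=O(\Lambda)$, the expected time in $D$ is $O(\Lambda\eps)$. By lemma~\ref{lem:shadow} and the proof of theorem~\ref{thm:lower}, a failure of \eqref{eq:barrier} would make it at least a constant times $\Lambda^{-4}e^{\theta\lambda}\eps$. So \eqref{eq:dominate} holds, and the lower bounds used nothing else.
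\end{proof}

Finally, the restriction on the noise in \eqref{eq:regime} cannot be dropped. For small $\sigma$, problem \eqref{eq:problem} has no feasible control once $\sigma^2\Lambda$ exceeds a constant.

\begin{proposition}\label{prop:floor}
There are $C,\sigma_0>0$ such that $p_T(u)\ge e^{-C/\sigma^2}$ for every control, every $T\ge1$ and every $\sigma\in(0,\sigma_0]$.
\end{proposition}

\begin{proof}
The process $Y=(\log S,\log I)$ satisfies $dY=b\,dt+\sigma A\,dW$, where $b$, $A$ and $A^{-1}$ are bounded on compact sets, uniformly in the control and in $\sigma\le1$. Choose $y_0,y_1$ and $\delta>0$ so that the ball $B(y_0,\delta)$ has positive initial probability and $B(y_1,2\delta)$ corresponds to a subset of $D$. Condition on $Y(0)\in B(y_0,\delta)$. By Girsanov's theorem, change the drift to $y_1-y_0$ until time $1$, or until $Y(t)$ is at distance $\delta$ from $Y(0)+t(y_1-y_0)$. The new law $\mathbb Q$ has relative entropy $H\le C/\sigma^2$. For small $\sigma$, Doob's inequality shows that $\mathcal B=\{X(1)\in D\}$ has $\mathbb Q(\mathcal B)\ge1/2$. The entropy inequality $\mathbb Q(\mathcal B)\log(1/\Prob(\mathcal B))\le H+\log2$ finishes the proof.
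\end{proof}

\section{Results for two policy scenarios}\label{sec:results}

We evaluate the schedule with NPIs alone. In units of $\Lambda$, the plateau ends at time $h(s_0)\tau_0/\gamma$, and the release ends at time $(s_1\tau_1-1)/\gamma$. The height of the plateau is $1-\rho/h(s_0)$, and the total effort is
\begin{equation}\label{eq:effort}
\int_0^\infty\alpha^*=\frac{R^*(\tau_1)-\rho\tau_1}\gamma=\frac{(s_1-\rho)\tau_1-1}\gamma .
\end{equation}

\medskip\noindent{\bf Scenario 1.} A hospital capacity is described by $D=\{I>i\}$. For $s>i$, the value $h(s)$ is the root $k\in(0,s)$ of $s-k-k\log(s/k)=i$, and \eqref{eq:tau} is a single quadrature. For a known initial state the optimal policy waits before acting \cite{MSW}. In contrast, theorem~\ref{thm:npi}(a) excludes any waiting period of order $\Lambda$.

\medskip\noindent{\bf Scenario 2.} Preserving a susceptible population $\underline s<\rho$ is described by $D=\{S<\underline s\}$. Here $h(s)=(s-\underline s)/\log(s/\underline s)$. With $\Phi(s)=s\log(s/\underline s)-s+\underline s$, we have $1/(s-h(s))=\Phi'(s)/\Phi(s)$, so that $\tau(s)=\log(s_0/\underline s)/\Phi(s)$. Also $\Phi(s_1)=(s_1-\rho)\log(s_1/\underline s)$. For $\ell(\alpha)=\alpha$ and $T=\infty$, formula \eqref{eq:effort} therefore gives
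\[
V_\eps\sim\frac{\log(s_0/s_1)}{\gamma\,\log(s_1/\underline s)}\,\log\frac1\eps .
\]
If both constraints are imposed, $h$ is the maximum of the two functions above.

\medskip
For illustration, we take $\beta=3$, $\gamma=1$, $\alpha_{\max}=0.85$, $i=0.15$ and $\underline s=0.3$ from \cite{PR}. We condition the Gaussian initial density used there on $\Sigma=[1/3,1]\times[0,0.1]$, so that $s_0=1$. Since $\bar r=20/9>1$, we have $I\le0.1$ on each $\K(x,\bar r)$. Since $0.1+1/30<\bar r\log(10/9)$, we also have $S>0.3$ there. With the values of $h(s_0)$ below, this verifies (A3). The formulas give the following rounded leading-order values.

\begin{center}
\begin{tabular}{lcccccc}
\hline
$D$ & $h(s_0)$ & $s_1$ & plateau height & plateau ends & release ends & $\int\alpha\,dt$\\
\hline
$\{I>0.15\}$ & $0.505$ & $0.757$ & $0.34$ & $1.02\,\Lambda$ & $1.60\,\Lambda$ & $0.45\,\Lambda$\\
$\{S<0.3\}$ & $0.581$ & $0.369$ & $0.43$ & $1.39\,\Lambda$ & $59\,\Lambda$ & $4.81\,\Lambda$\\
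\hline
\end{tabular}
\end{center}

The two plateaus are similar, but the second goal costs about ten times as much. An uncontrolled outbreak violates it from any susceptibility above $0.369$. Such outbreaks can grow very slowly, and the restrictions must remain until they have had time to appear.

\section{Conclusions \& Future Work}\label{sec:conc}

Under (A1)--(A4) and \eqref{eq:regime}, we have found the leading-order cost of controlling a closed SIR epidemic with confidence $1-\eps$, together with a schedule that attains it. The schedule depends on the initial density only through the largest possible susceptibility $s_0$, and on the policy goal only through the function $h$. In this regime it gives a precise form to the advice of \cite{MRPL} that robust interventions should be early and sustained. It also shows that oscillating controls gain nothing at leading order.

We have not quantified the $o(\Lambda)$ error, which matters at moderate confidence levels. The case where $\sigma^2\Lambda$ tends to a small positive constant lies between theorem~\ref{thm:cost} and proposition~\ref{prop:floor}, and remains open. Births and waning immunity would remove the monotonicity \eqref{eq:monotone}. For models with a latent compartment, we do not know an analogue of lemma~\ref{lem:wave}.

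\section*{Appendix: Proofs of the Lemmas from Section 2}

\begin{proof}[Proof of lemma~\ref{lem:h}]
By (A2) and (A3), the segment $[\rho,s_0]\times\{0\}$ lies in $\Sigma$ and misses $\overline D$. Choose $d\in(0,\rho]$ no larger than its distance from $D$ in the maximum norm. If $(S,I)\in D$, $s\in[\rho,s_0]$ and $S+I\le s$, then $s-S\ge d$, and so $\log(s/S)\ge d/s_0$. Let $g$ be the quotient in \eqref{eq:h}. The logarithmic mean is at most the arithmetic mean, so $0\le g\le(s+S)/2\le s-d/2$. Consequently
\[
\frac{d}{2s_0^2}\,g\ \le\ \partial_sg=\frac{1-g/s}{\log(s/S)}\ \le\ \frac{s_0}d .
\]
Extend $g$ by zero to $s\le S+I$ and take the supremum over $D$. This proves the claims about $h$, with $d_0=d/2$.

Now let $k>h(s)$, and suppose that $(S,I)\in\K((s,0),k)\cap\overline D$. Then $S<s$, since $(s,0)\notin\overline D$, and $g\ge k>0$ at this point. Approximating it by points of $D$ gives $h(s)\ge k$, a contradiction.
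\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:schedule}]
In the variable $\log\tau$, equation \eqref{eq:front} is autonomous. Its right side is Lipschitz on $[\rho,s_0]$, vanishes at $\rho$, and is at most $-\min\{\phi^\kappa-\rho,d_0/2\}$. The plateau ends at a time between $1/s_0$ and $2/d_0$. Hence $\phi^\kappa$ is globally defined, Lipschitz, nonincreasing and larger than $\rho$, and it falls below $\rho+d_0/2$ by a time $\bar\tau$ independent of $\kappa$. From then on $h(\phi^\kappa)+\kappa\le\rho$.

On the plateau, $\tau s_0\le1+R^\kappa(\tau)$, with equality at its end. Afterwards, $(\tau\phi^\kappa)'=r^\kappa$. This proves \eqref{eq:hidden}. Uniform convergence follows from continuous dependence on $\kappa$ over $[0,\bar\tau]$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:psi}]
Let $u_1,u_2\in R_U$ have thresholds $k_1,k_2$, and put $w_j=1/(\beta(1-\alpha_j))$. Given $\theta_1,\theta_2\ge0$ with sum $1$, set $w=\sum\theta_jw_j$ and $u=\sum\theta_jw_ju_j/w$. Then $u\in R_U$ has $\beta(1-\alpha)=1/w$ and threshold $\sum\theta_jk_j$, and $w\ell(u)\le\sum\theta_jw_j\ell(u_j)$. So $\psi$ is convex. Since $\psi\ge0=\psi(\rho)$, it is nondecreasing, and continuous on $[\rho,\bar r)$.

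The integral inequality is the substitution $d\xi=\beta(1-\alpha)\,dt$. For equality, compose $r(\xi)$ with a Borel selection of minimizers in the definition of $\psi$, and recover the original time from $dt=d\xi/(\beta(1-\alpha))$.
\end{proof}

\end{document}
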